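# Competitive Analyses of Leaf Selection in Decision Tree Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree boosting algorithm must choose which leaf to expand before it sees what lies below that leaf. We determine the cost of this ignorance by comparing the tree grown in $t$ steps with the best $t$-step pruning of the fully grown tree. We first treat deterministic rules. With advantage $\gamma$, the usual rule of expanding the heaviest leaf has competitive ratio $\max_{d\ge1}(d+1-\gamma)(1-\gamma)^{d-1}\approx 1/(e\gamma)$, and no deterministic rule does better once $t\ge 2/\gamma^2$. With no advantage assumed, the optimal ratio is $\sqrt t$ up to an additive $1$. We then give a randomized rule whose ratio is $O(\log t)$ with no advantage assumed, and we show that this order is optimal. The best earlier bound in that setting, due to Binev, is $t+1$. More generally, for any number of extra steps up to a factor of two and any $\gamma\le1/2$, we determine both optimal ratios up to absolute constants. The upper bounds do not depend on the number of branches.

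## 1 Introduction

Kearns and Mansour [9] proved that top-down decision tree learning is a form of boosting. Takimoto and Maruoka [13] extended their result to many classes, and Mansour and McAllester [11] extended it to nodes with different numbers of branches. In these analyses each leaf has a weight, namely its share of the sample times its impurity. The total weight bounds the training error, and a weak hypothesis with advantage $\gamma$ removes at least a $\gamma$ fraction of the weight of the leaf that it splits.

Hatano [7] isolated this process as the *Weight Distribution Game*. The heaviest leaf is expanded, exactly a $\gamma$ fraction of its weight disappears, and a player distributes the rest among the children so as to keep the final weight large. He showed that equal shares are best for the player.

In that game the order of the leaves poses no problem: all leaves yield the same fraction, so the heaviest one is the right choice. In an actual tree the fractions vary, and the algorithm may spend its steps in a subtree that yields little while another subtree was about to become pure. We therefore let the learner choose the leaves, let the player remove more weight than required, and change the payoff. *How much heavier can the player make the learner's tree than the best tree obtainable from the same splits with the same number of steps? Is the heaviest leaf still the right choice?*

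Let $\sigma_n$ be the least weight obtainable with $n$ expansions. Let $\mathrm{Det}(t,n,\gamma)$ and $\mathrm{Rand}(t,n,\gamma)$ be the best ratios to $\sigma_n$ that deterministic and randomized rules can guarantee after $t\ge n$ expansions. Throughout, logarithms are binary, $1/0=\infty$, and

$$P=\frac{t+1}{t-n+1}.$$

<u>The bound of Binev</u>

The case $\gamma=0$ is known in numerical analysis as near-best tree approximation, introduced by Binev and DeVore [3]. The best bound that we know of is $\mathrm{Det}(t,n,0)\le P$, proved by Binev [2] and extended to conforming meshes in [4]. It gives $t+1$ when $n=t$, and $O(1/\varepsilon)$ when $\varepsilon n$ extra steps are allowed. Elefante, Erb and Multerer [5] recently proved a near-best estimate for the heaviest-leaf rule on graph signals, under two assumptions on the local errors.

<u>Our bounds</u>

For $0<\gamma<1$, put $c_\gamma=\max_{d\in\{1,2,\dots\}}(d+1-\gamma)(1-\gamma)^{d-1}$.

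**Theorem 1.**

1. If $0<\gamma<1$ and $t\ge2/\gamma^2$, then $\mathrm{Det}(t,t,\gamma)=c_\gamma$. The heaviest-leaf rule attains this value.
2. If $t\ge2$, then $\sqrt t-\frac12\le \mathrm{Det}(t,t,0)\le\sqrt t+1$.
3. If $1\le n\le t\le 2n$ and $0\le\gamma\le1/2$, then, with absolute constants,
$$\mathrm{Det}(t,n,\gamma)=\Theta\big(\min\{1/\gamma,\ P,\ \sqrt t\}\big),\qquad \mathrm{Rand}(t,n,\gamma)=\Theta\big(\min\{1/\gamma,\ \log 2P\}\big).$$

Thus the factor $t+1$ can be lowered to $\sqrt t+1$, and randomization lowers it to $O(\log t)$. Neither rule needs to know $t$ or $\gamma$. With $\varepsilon n$ extra steps, randomization replaces $1/\varepsilon$ by $\log(2/\varepsilon)$. The heaviest-leaf rule is optimal in order even among randomized rules once $t\ge2^{1/\gamma}$, which is where the boosting bound $t^{-\gamma}$ begins to be useful.

The main technical result is the randomized upper bound. Its closest relatives are the logarithmic bounds for nonclairvoyant flow time scheduling [8, 1]. Those concern unweighted independent jobs, whereas our weights are arbitrary and split into unknown pieces as the work proceeds. We use Binev's indicator and read it as the clock of a weighted round robin schedule; see [10] for such schedules on trees. Our rule samples at a rate inversely proportional to a population size, as in adaptive sampling [6], and combines guesses by doubling. Our lower bounds adapt two ideas of Motwani, Phillips and Torng [12]: jobs that turn out to be almost finished, and jobs with memoryless lengths.

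Our comparison is with prunings of the fully grown tree, not with all decision trees over the hypothesis class. The lower bounds concern the game, in which a rule sees only the weights of the nodes created so far.

## 2 Preliminaries

Fix $\gamma\in[0,1)$ and write $r=1-\gamma$. We count a node among its own ancestors, and we say that $v$ is *below* $u$ if $u$ is an ancestor of $v$. An *antichain* is a set of nodes none of which is below another.

**Definition 1.** A *$\gamma$-instance* is a finite rooted tree with weights $W_v>0$ such that the children of each node $v$ have total weight at most $rW_v$. A *pruning* is a set $I$ of nodes that contains the ancestors of its members; these are the expanded nodes. Its *leaves* $L(I)$ are the nodes outside $I$ whose parent is in $I$, and $L(\emptyset)$ consists of the root. We define

$$W(I)=\sum_{v\in L(I)}W_v,\qquad \sigma_n=\min_{|I|\le n}W(I).$$

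Decision tree learning gives instances as follows. Fix a sample, a nonnegative concave impurity $G$, and a method for choosing the split at a node from the examples that reach it. The weight of a node is the fraction of examples reaching it times $G$ of their label distribution. We omit nodes of weight zero, and also nodes of depth greater than $t$, which $t$ steps cannot reveal. By concavity the result is a $0$-instance. It is a $\gamma$-instance if each split reduces the impurity by a $\gamma$ fraction, as the gain-maximizing split does under the $\gamma$-weak hypothesis assumption of [7, 13].

**Competitive Weight Distribution Game**

- The player chooses a $\gamma$-instance, knowing the learner's rule but not its random bits.
- The learner starts from $I_0=\emptyset$. Having seen the weighted tree $I_j\cup L(I_j)$, it adds one leaf to $I_j$ to obtain $I_{j+1}$. If there is no leaf, then $I_{j+1}=I_j$.

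We define $\mathrm{Det}(t,n,\gamma)$ as the infimum of all $c$ for which some deterministic rule satisfies $W(I_t)\le c\sigma_n$ on every $\gamma$-instance. We define $\mathrm{Rand}(t,n,\gamma)$ likewise, with randomized rules and $\mathrm E[W(I_t)]$. Rules may depend on $t,n,\gamma$.

**Fact 1.**

1. If $A$ is an antichain below $u$, then $\sum_{v\in A}W_v\,r^{-\mathrm{dist}(u,v)}\le W_u$.
2. An antichain disjoint from a pruning $J$ has total weight at most $W(J)$. In particular, every node heavier than $W(J)$ belongs to $J$, and $W(I)\le W(J)$ for every pruning $I\supseteq J$.

The first item follows by induction on the height of $u$. The second follows from the first, because each node outside $J$ is below exactly one leaf of $J$.

**Lemma 2.** Let $I,J$ be prunings with $|J|\le|I|$, and suppose that each leaf of $I$ weighs at most $w$. Then

$$W(I)\le\sum_{v\in L(I)\setminus J}W_v+w|I\setminus J|\le W(J)+w|I\setminus J|.$$

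*Proof.* At most $|J\setminus I|\le|I\setminus J|$ leaves of $I$ lie in $J$. The second inequality is Fact 1(2). □

Next we introduce clocks, which turn the number of steps into an integral.

**Definition 2.** Let $0<s\le\infty$. A node is *$s$-light* if its weight is at most $s$. The highest $s$-light ancestor of such a node is its *$s$-head*. For an $s$-light node $v$, let

$$\rho_s(v)=\sum_{u}\frac1{W_u},$$

where $u$ ranges over the $s$-light ancestors of $v$. We say that $v$ is *alive at* $y>0$ if $\rho_s(v)-1/W_v<y\le\rho_s(v)$. For a set $A$ of nodes, $\Phi_s(y;A)$ is the total weight of the $s$-light nodes of $A$ that are alive at $y$. We omit $A$ when it is the whole instance, and we omit $s$ when $s=\infty$.

**Lemma 3.**

1. $\int_0^\infty\Phi_s(y;A)\,dy$ is the number of $s$-light nodes in $A$.
2. Suppose that $A$ contains the $s$-light ancestors of its members. Then every antichain of $s$-light nodes $v\in A$ with $\rho_s(v)\ge y$ has total weight at most $\Phi_s(y;A)$. In particular, $\Phi_s(\cdot\,;A)$ is non-increasing.
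3. If $A$ is disjoint from a pruning $J$, then $\Phi_s(y;A)\le W(J)$.

*Proof.* A light node $v$ is alive on an interval of length $1/W_v$, which gives (1). The intervals of its light ancestors partition $(0,\rho_s(v)]$. Hence the nodes alive at $y$ form an antichain, and Fact 1(2) gives (3). In (2), each member of the antichain has exactly one ancestor alive at $y$, and that ancestor is in $A$. Apply Fact 1(1) to these ancestors. □

## 3 Deterministic Leaf Selection

We consider three rules. **HEAVIEST** expands a leaf of largest weight, as in [7]. **CLOCK** expands a leaf with smallest $\rho(v)$. This is Binev's rule, whose indicator is $1/\rho(v)$.

**Theorem 4 (Binev [2, Theorem 2.1]; for any number of branches, [4, Theorem 3] with patch size one).** On every $0$-instance, **CLOCK** satisfies $W(I_t)\le P\sigma_n$ for all $n\le t$.

For $n=t\ge3$, this rule really does lose a linear factor. Put $\eta=1/(t-3/2)$. Below a root of weight $1+\eta$, place a path of $t-1$ nodes of weight $1$ and a long path of nodes of weight $\eta$. Then $\sigma_t\le\eta$. However, **CLOCK** enters the second path before finishing the first, so $W(I_t)\ge1$.

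Our third rule, **HYBRID**, is shown in Figure 1. Expanding a leaf of weight $w$ can be a mistake only if the best pruning weighs at least $w$. A **CLOCK** step turns out to risk a factor of at most $1+wx$, with $w$ and $x$ as in the figure. The rule takes the smaller risk.

> **HYBRID** (one step from the pruning $I$)
>
> **begin**
>
> &emsp; $w\leftarrow\max_{v\in L(I)}W_v$; &ensp; $x\leftarrow\min_{v\in L(I)}\rho(v)$;
>
> &emsp; **if** $W(I)/w\le1+wx$ **then** expand a leaf $v$ with $W_v=w$ (a *weight step*)
>
> &emsp; **else** expand a leaf $v$ with $\rho(v)=x$ (a *clock step*);
>
> **end.**

Figure 1: Rule **HYBRID**

### 3.1 Our Analysis

Comparing consecutive terms shows that the maximum defining $c_\gamma$ is attained at $d=\lceil r^2/\gamma\rceil\le1/\gamma$. Thus $c_\gamma\sim1/(e\gamma)$ as $\gamma\to0$. Also $1\le c_\gamma\le1/\gamma$, since $dr^{d-1}+r^d\le1+r+\dots+r^d$.

**Theorem 5.** Let $\gamma>0$. On every $\gamma$-instance, **HEAVIEST** satisfies $W(I_t)\le c_\gamma\sigma_t$ for all $t$.

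*Proof.* Put $I=I_t$. We may assume $W(I)>0$, so that $|I|=t$. Let $J$ attain $\sigma_t$, and let $w$ be the largest weight of a leaf of $I$. At every earlier step some ancestor of that leaf was available. Hence every node of $I$ weighs at least $w$.

For $u\in L(J)$, let $I_u$ be the set of nodes of $I$ below $u$, and let $\lambda_u$ be the total weight of the leaves of $I$ below $u$. By Lemma 2,

$$W(I)\le\sum_{u\in L(J)}(\lambda_u+w|I_u|).$$

It suffices to bound each term by $c_\gamma W_u$. If $I_u$ is empty, this follows from Fact 1.

Otherwise, let $B$ consist of the nodes of $I_u$ that have no child in $I$. Let $A$ consist of the leaves of $I$ below $u$ whose parent is not in $B$. Then $A\cup B$ is an antichain. For $v\in B$, put $d_v=\mathrm{dist}(u,v)+1$. The paths from $u$ to $B$ cover $I_u$, so $|I_u|\le\sum_{v\in B}d_v$. Therefore

$$\lambda_u+w|I_u|\le\sum_{v\in A}W_v+\sum_{v\in B}(r+d_v)W_v\le c_\gamma\sum_{v\in A\cup B}W_v\,r^{-\mathrm{dist}(u,v)}\le c_\gamma W_u.\qquad\square$$

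**Theorem 6.** On every $\gamma$-instance, **HYBRID** satisfies $W(I_t)\le(1+\min\{\sqrt t,1/\gamma\})\,\sigma_t$ for all $t\ge1$.

*Proof.* Put $q=1+\min\{\sqrt t,1/\gamma\}$, and let $J$ attain $\sigma=\sigma_t$. Suppose that $W(I_t)>q\sigma$. Then $|I_t|=t$, and $W(I_j)>q\sigma$ for all $j\le t$. Let $w_j,x_j$ be the values computed from $I_j$, and put

$$R_j=\min\{W(I_j)/w_j,\ 1+w_jx_j\}\ge1.$$

First we show that $R_j\le q$. Suppose $q=1+1/\gamma$, and let $v$ be a heaviest leaf of $I_j$. Then $w_jx_j\le W_v\rho(v)\le\sum_{i\ge0}r^i=1/\gamma$, as required.

Suppose instead $q=1+\sqrt t$. Lemma 3(2) gives $\Phi(y)\ge W(I_j)$ for $y\le x_j$. We split $\Phi$ into the parts inside and outside $J$ and use Lemma 3(1) and (3), obtaining

$$W(I_j)x_j\le\int_0^{x_j}\Phi(y)\,dy\le t+\sigma x_j\le t+\frac{W(I_j)x_j}{q}.$$

Thus $R_j(R_j-1)\le W(I_j)x_j\le tq/(q-1)=q(q-1)$, and again $R_j\le q$.

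A weight step expands a node of weight $w_j=W(I_j)/R_j>\sigma$, and such a node belongs to $J$. Hence all nodes of $I_t\setminus J$ were expanded in clock steps. This set is not empty, since otherwise $I_t=J$.

Let the last clock step among the first $t$ steps be made from $I_j$. The sequence $x_0,x_1,\dots$ is non-decreasing, so all nodes of $I_t\setminus J$ have $\rho\le x_j$. By Lemma 3(1) and (3), there are at most $\sigma x_j$ of them. Every leaf of $I_t$ weighs at most $w_j$. Now Lemma 2 gives

$$W(I_t)\le(1+w_jx_j)\sigma=R_j\sigma\le q\sigma,$$

a contradiction. □

### 3.2 The Game against Deterministic Rules

We now give strategies for the player. They use at most two children per node.

**Theorem 7.** Let $d\ge1$ and $m\ge a\ge1$ be integers with $t\ge md+a-1$ and $0\le t-n\le(d+1)a-m$. Then

$$\mathrm{Det}(t,n,\gamma)\ge\frac{(m-a)r^{d-1}+ar^d}{a}.$$

We first describe a construction, which we use again in Section 4.2. A *chain* is a path with weights $1,r,r^2,\dots$. To join $m$ chains by a *frame* of size $F\ge m-1$, combine their first nodes by a binary tree with $m-1$ new nodes, each having two children, and put a path of $F-m+1$ nodes on top. Each frame node weighs $1/r$ times the total weight of its children, and hence at least $1$. The result is a $\gamma$-instance. (One may rescale it so that the root weighs $1$.)

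*Proof.* Fix a deterministic rule. Join $m$ chains of length $t+1$ by a frame of size $F=t-m(d-1)-a$, and let $I=I_t$.

Within $t$ steps, each expansion of a node $v$ removes exactly $\gamma W_v$. So the weight is least if $t$ heaviest nodes are expanded: the frame, the first $d-1$ nodes of each chain, and the $d$-th node of $a$ chains. Consequently,

$$W(I)\ge(m-a)r^{d-1}+ar^d.$$

Now delete all nodes outside $I\cup L(I)$. The rule makes the same $t$ steps on the new instance. It remains to show that $\sigma_n\le a$ on that instance.

Suppose that fewer than $a$ chains still have a node. Then the remaining frame nodes form a pruning of weight less than $a$. Its size is at most $F\le n$, because $t-n\le(d+1)a-m\le m(d-1)+a$.

Otherwise, choose $a$ of the remaining chains with the most nodes in $I$. We claim that together they have at least $ad$ nodes in $I$. This is clear if each has at least $d$. If not, every other chain has at most $d-1$, while all chains together have at least $t-F=m(d-1)+a$, and the claim follows.

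Remove the nodes of the chosen chains from $I$, and add all leaves of $I$ outside these chains. There are at most $m-a$ such leaves, and they have no children. The resulting pruning has weight $a$ and size at most $t-ad+m-a\le n$. □

For small values of the parameters we use the equal shares of [7].

**Lemma 8.** If $1\le n\le t\le2n$ and $\gamma\le1/2$, then $\mathrm{Det}(t,n,\gamma)\ge\mathrm{Rand}(t,n,\gamma)\ge1/4$.

*Proof.* Choose $i$ with $2^i-1\le n<2^{i+1}-1$. Take a sufficiently deep complete binary tree with weight $(r/2)^j$ at each node of depth $j$. As above, it is best to expand the heaviest nodes, so $\sigma_{2^j-1}=r^j$ for $j\le i+2$. Since $t<2^{i+2}-1$, every rule has $W(I_t)\ge r^{i+2}\ge\sigma_n/4$. □

## 4 Randomized Leaf Selection

We first explain the idea. Suppose that we know a number $s\ge\sigma_n$. Nodes heavier than $s$ belong to the best pruning, so expanding them wastes nothing. Expanding the light nodes up to clock time $X$ wastes at most $sX$ steps, by Lemma 3.

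To recover these steps, we leave a random family of subtrees unexpanded, chosen so that its alive weight is a constant multiple of $s$ at every clock time. This saves a multiple of $sX$ steps. The family must be replenished whenever $\Phi_s$ halves, and each time we give up weight $O(s)$. There are only logarithmically many halvings.

In fact we know neither $s$ nor $\Phi_s$. We therefore run all guesses together and let each one veto leaves, using only the visible part of $\Phi_s$. The difficulty is that this visible part depends on the vetoes of all the guesses.

A *scale* is a number $2^i$ with $i\in\mathbb Z$. The rule has a parameter $M\in[1,\infty]$. For each scale $s$ and each $s$-head $h$, let $U_{s,h}$ be the maximum of $1/M$ and a uniform random number in $(0,1)$. These labels are independent, and each is drawn only once.

**Definition 3.** A leaf $v$ of a pruning $I$ is *vetoed at scale $s$* if it is $s$-light and its $s$-head $h$ satisfies

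$$U_{s,h}\cdot\Phi_s\big(\rho_s(v);\,I\cup L(I)\big)\le8s.$$

The *rank* of $v$ is the least scale at which it is vetoed.

Every leaf is vetoed at all scales that are at least the root weight, so ranks are well defined. They can be computed from the visible nodes and finitely many labels.

> **RESERVE**$_M$ (one step from the pruning $I$)
>
> **begin**
>
> &emsp; compute the rank of each leaf of $I$;
>
> &emsp; expand a leaf of largest rank;
>
> **end.**

Figure 2: Rule **RESERVE**$_M$

### 4.1 Our Analysis

**Theorem 9.** There is an absolute constant $C$ such that, on every $0$-instance and for all $1\le n\le t$ and $M\ge P$, **RESERVE**$_M$ satisfies

$$\mathrm E[W(I_t)]\le C\log\big(2\min\{M,n+1\}\big)\,\sigma_n.$$

In particular, **RESERVE**$_\infty$ has ratio $O(\log 2t)$ to $\sigma_t$ for every $t$. We make no attempt to optimize $C$.

Fix the instance and a pruning $J$ attaining $\sigma=\sigma_n$. If $\sigma=0$, then the instance has at most $n$ nodes and every rule expands them all. So assume $\sigma>0$. Put

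$$\Lambda=\log(2\min\{M,n+1\})\ge1.$$

For an $s$-head $h$, write $\Phi_{s,h}(y)$ for the part of $\Phi_s(y)$ contributed by nodes below $h$. It is a non-increasing step function bounded by $s$, and it does not depend on the labels.

Call a pruning *$s$-blocked* if all its leaves have rank at most $s$. Let $B_s$ be the largest weight of an $s$-blocked pruning, whether or not the rule ever reaches it. The proof has two steps. First we show that the rule is likely to become $s$-blocked within $t$ steps.

**Lemma 10.** For each scale $s\ge\sigma$ there is an event $\mathcal S_s$, determined by the labels of scale $s$, such that $\Pr[\mathcal S_s]\ge1-8/49$ and $W(I_t)\le B_s$ on $\mathcal S_s$.

*Proof.* Let $H$ be the number of nodes heavier than $s$. All of them belong to $J$. Hence Lemma 3(1) and (3) give, for every $x\ge0$,

$$H+\int_0^x\Phi_s(y)\,dy\le n+\sigma x.\tag{1}$$

With $\sup\emptyset=0$, define

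$$X_0=\sup\{y:\Phi_s(y)>8sM\},\qquad X=\sup\{y:\Phi_s(y)>8s\},\qquad D=X-X_0.$$

By (1), $7MsX_0\le n$ when $M$ is finite, and $X_0=0$ when it is infinite. Since $M\ge P$, in both cases

$$\sigma X_0<t-n+1.\tag{2}$$

For $X_0<y<X$, put

$$Z(y)=\sum_h\Phi_{s,h}(y)\,\mathbf 1[U_{s,h}\Phi_s(y)\le8s].$$

Here $8s/\Phi_s(y)\in[1/M,1)$, so each indicator has mean $8s/\Phi_s(y)$. Thus $Z(y)$ has mean $8s$ and variance at most $8s^2$. It follows that $\int_{X_0}^XZ$ has mean $8sD$ and, by the Cauchy–Schwarz inequality, variance at most $8s^2D^2$. Let $\mathcal S_s$ be the event $\int_{X_0}^XZ\ge sD$. It is certain if $D=0$. Otherwise it fails with probability at most $8/49$, by Chebyshev's inequality.

Assume that $\mathcal S_s$ holds and $W(I_t)>0$, and let the rule make one more step, so that $|I_{t+1}|=t+1$. Suppose that no node of $I_{t+1}$ was vetoed at scale $s$ when it was expanded. If an $s$-light node $v\in I_{t+1}$ with head $h$ is alive at $y$, then

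$$U_{s,h}\Phi_s(y)\ge U_{s,h}\Phi_s(\rho_s(v))>8s,$$

because the visible part of $\Phi_s$ is at most $\Phi_s$. Hence $\Phi_s(y;I_{t+1})$ vanishes for $y>X$, and it is at most $\Phi_s(y)-Z(y)$ for $X_0<y<X$. By Lemma 3(1) and inequalities (1) and (2),

$$t+1\le H+\int_0^X\Phi_s(y)\,dy-sD\le n+\sigma X-sD\le n+\sigma X_0<t+1.$$

This contradiction shows that, for some $j\le t$, the leaf chosen from $I_j$ had rank at most $s$. That leaf had the largest rank, so $I_j$ is $s$-blocked. Thus $W(I_t)\le W(I_j)\le B_s$. □

Next we show that blocked prunings are light. We treat all prunings of a given approximate weight at once, which removes the dependence on the history of the rule.

**Lemma 11.** Let $s\ge\sigma$ be a scale, and let $b\ge2^{22}s\Lambda$. The probability that there exists an $s$-blocked pruning $I$ with $b<W(I)\le2b$ is at most $\exp(-b/(4s))$.

*Proof.* The $s$-heads in $J$ weigh at most $ns$ in total, and those outside $J$ weigh at most $\sigma$ in total. For a scale $z\le s$, every $z$-light node is below an $s$-head. Therefore

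$$\Phi_z(y)\le(n+1)s\qquad(z\le s,\ y>0).\tag{3}$$

For a $z$-head $h$ and $\lambda>0$, let

$$m_{z,h}(\lambda)=\max\{\Phi_{z,h}(y):y>0,\ \Phi_z(y)\le\lambda\}.$$

For fixed $z$ there are finitely many heads, and their functions are non-increasing step functions. So one value of $y$ attains the maximum for all $h$, and

$$\sum_hm_{z,h}(\lambda)\le\lambda.\tag{4}$$

Moreover, an antichain of nodes $v$ below $h$ with $\Phi_z(\rho_z(v))\le\lambda$ weighs at most $m_{z,h}(\lambda)$. To see this, apply Lemma 3(2) at the least clock value in the antichain.

Put $\theta_z=\sqrt{bz}$, and let $\mathcal L$ be the set of numbers among $8b,16b,32b,\dots$ that are at most $32s\min\{M,n+1\}$. Since $b\ge4s$, we have $|\mathcal L|\le\Lambda$. For each scale $z\le s$ and each $z$-head $h$, define

$$V_{z,h}=\min\Big\{z,\ \ m_{z,h}(4b)\,\mathbf 1\Big[U_{z,h}\le\frac{8z}{\theta_z}\Big]+\sum_{\lambda\in\mathcal L}m_{z,h}(\lambda)\,\mathbf 1\Big[U_{z,h}\le\frac{32z}\lambda\Big]\Big\}.$$

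These are finitely many independent variables with values in $[0,s]$. Their definition refers to no pruning.

We claim that, for every pruning $I$ with $W(I)\le2b$ and every scale $z\le s$, the leaves vetoed at scale $z$ have total weight at most

$$\theta_z+\sum_hV_{z,h}.\tag{5}$$

Write $\Psi(y)=\Phi_z(y;I\cup L(I))$. By Lemma 3(3), $\Psi\ge\Phi_z-2b$. We classify each vetoed leaf $v$, with head $h$, according to $y=\rho_z(v)$.

(a) *$\Psi(y)\le\theta_z$.* All such leaves together weigh at most $\theta_z$. This is Lemma 3(2), applied to $I\cup L(I)$ at their least clock value.

(b) *$\Psi(y)>\theta_z$ and $\Phi_z(y)\le4b$.* The veto implies $U_{z,h}\le8z/\theta_z$. The leaves of this kind below $h$ weigh at most $m_{z,h}(4b)$.

(c) *$\Psi(y)>\theta_z$ and $\Phi_z(y)>4b$.* Choose $\lambda\in\{8b,16b,\dots\}$ with $\lambda/2<\Phi_z(y)\le\lambda$. Then $\Psi(y)>\lambda/4$, so the veto implies $U_{z,h}\le32z/\lambda$. Since $U_{z,h}\ge1/M$, we have $\lambda\le32sM$. By (3), we also have $\lambda<2(n+1)s$. Thus $\lambda\in\mathcal L$. The leaves of this kind below $h$ with this $\lambda$ weigh at most $m_{z,h}(\lambda)$.

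Finally, all leaves below $h$ together weigh at most $z$. So those of kinds (b) and (c) weigh at most $V_{z,h}$, and the claim follows.

Let $V=\sum_{z\le s}\sum_hV_{z,h}$. We have $\sum_{z\le s}\theta_z\le4\sqrt{bs}\le b/2$. By (5), an $s$-blocked pruning with $b<W(I)\le2b$ can exist only if $V>b/2$.

On the other hand, (4) and the bound $\Pr[U_{z,h}\le x]\le x$ give

$$\mathrm E[V]\le\sum_{z\le s}(32\theta_z+32z\Lambda)\le128\sqrt{bs}+64s\Lambda\le b/8.$$

Using independence and $e^x\le1+2x$ on $[0,1]$, we obtain $\mathrm E[e^{V/s}]\le e^{2\mathrm E[V]/s}\le e^{b/(4s)}$. Markov's inequality now gives $\Pr[V>b/2]\le e^{-b/(4s)}$. □

We combine the two lemmas.

*Proof of Theorem 9.* For a scale $s\ge\sigma$, put $b_0=2^{22}s\Lambda$. Applying Lemma 11 with $b=2^jb_0$ for $j\ge0$, we get

$$\mathrm E[B_s^2]\le b_0^2\Big(1+\sum_{j\ge0}4^{j+1}\exp(-2^{j+20})\Big)\le2b_0^2.$$

Let $s_0$ be the scale with $\sigma\le s_0<2\sigma$, and put $s_i=2^is_0$. Let $\mathcal F_i$ be the event that $\mathcal S_{s_0},\dots,\mathcal S_{s_{i-1}}$ all fail. Different scales have independent labels, so $\Pr[\mathcal F_i]\le(8/49)^i$.

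Almost surely there is a first $i$ for which $\mathcal S_{s_i}$ holds. For that $i$, the event $\mathcal F_i$ holds and $W(I_t)\le B_{s_i}$. By the Cauchy–Schwarz inequality,

$$\mathrm E[W(I_t)]\le\sum_{i\ge0}\mathrm E\big[B_{s_i}\mathbf 1_{\mathcal F_i}\big]\le\sqrt2\cdot2^{22}s_0\Lambda\sum_{i\ge0}\Big(\frac{2\sqrt8}7\Big)^i=O(\Lambda\sigma).\qquad\square$$

The upper bounds also apply when nodes have different numbers of branches and size is counted in leaves. No condition on the number of branches is needed.

**Corollary 12.** Fix a sample and any method of choosing a split from the examples at a node. Let $\hat\epsilon_N$ be the least training error of a pruning of the fully grown tree with at most $N$ leaves. There is a randomized top-down procedure producing nested trees $T_2,T_3,\dots$ such that $T_N$ has at most $N$ leaves, requires at most $N-1$ splits to be computed, and has expected training error $O(\log N)\,\hat\epsilon_N$. A deterministic procedure achieves $(1+\sqrt{N-1})\,\hat\epsilon_N$.

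*Proof.* Define the weights by the concave function $G(q)=1-\max_iq_i$, so that total weight equals training error. This $G$ need not be the criterion used to choose splits. Replace each node with $k\ge2$ branches by a path of $k-1$ copies of the same weight, with its children attached to the last copy. The split is computed when the first copy is expanded.

A pruning of size at most $N-1$ in this $0$-instance gives a decision tree with at most $N$ leaves and the same weight: a node whose copies are only partly expanded stays a leaf. Conversely, each pruned decision tree with at most $N$ leaves gives such a pruning. Apply Theorem 9 with $M=\infty$, or Theorem 6, at $t=n=N-1$. □

One may also grow beyond the budget and then cut back. For prunings $I$ and $J$, each leaf of $I\cap J$ is a leaf of $I$ or of $J$. So the best pruning of size at most $n$ inside $I_t$ weighs at most $W(I_t)+\sigma_n$. For $0<\varepsilon\le1$, growing $\lceil\varepsilon n\rceil$ extra nodes with **RESERVE**$_P$ and cutting back to $n$ nodes therefore gives the factor $O(\log(2/\varepsilon))$.

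### 4.2 The Game against Randomized Rules

Against a randomized rule, the player chooses the lengths of the chains at random.

**Theorem 13.** Let $d\ge40$ be an integer with $d\le1/\gamma$ and $2^{2d+9}\le t/(t-n+1)$. Then $\mathrm{Rand}(t,n,\gamma)\ge d/132$.

*Proof.* Put $a=2^{d+7}(t-n+1)$ and $m=2^da$. Then $m\le t/4$ and $a^2\ge128m$. Join $m$ chains by a frame of size $t-2m+8a$. The chains have independent lengths $p_i$ with $\Pr[p_i>j]=2^{-j}$ for integers $j\ge0$. Each length has mean $2$ and variance $2$.

Let $\mathcal G$ be the event that the following three conditions hold.

1. $\sum_ip_i\le2m+a$.
2. At least $a/2$ chains are longer than $d$.
3. At most $a/2$ chains are longer than $d+3$.

By Chebyshev's inequality, each of the first two fails with probability at most $1/64$. By Markov's inequality, the third fails with probability at most $1/4$.

On $\mathcal G$ the instance has at most $t+9a\le n+10a$ nodes. Expand all of them except for $\lceil10a/d\rceil$ chains longer than $d$. This is possible because $\lceil10a/d\rceil\le11a/d\le a/2$. Hence $\sigma_n\le11a/d$ on $\mathcal G$.

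Now fix any randomized rule. Given the past, each expansion of a chain node finishes its chain with probability $1/2$. We may thus regard these outcomes as the initial part of an infinite sequence of independent fair coins. Let $\mathcal F$ be the event that at most $m-3a$ of the first $2m-7a$ coins say "finish". By Chebyshev's inequality, it fails with probability at most $2m/a^2\le1/64$.

On $\mathcal F$, at least $a$ chains are unfinished after $t$ steps. Indeed, the path on top of the frame has at most $t$ nodes and is necessarily expanded first. If at least $a$ frame nodes remain unexpanded, then each has two children, so at least $a$ untouched chains lie below them. Otherwise fewer than $2m-7a$ chain nodes have been expanded, and $\mathcal F$ applies.

On $\mathcal G\cap\mathcal F$, therefore, at least $a/2$ unfinished chains have length at most $d+3$. Their last nodes form an antichain disjoint from $I_t$. By Fact 1(2),

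$$W(I_t)\ge\frac a2\,r^{d+2}\ge\frac a2\Big(1-\frac1d\Big)^{d+2}\ge\frac a6.$$

We have $\Pr[\mathcal G\cap\mathcal F]\ge1/2$, and $\mathcal G$ depends only on the instance. If the rule has ratio $c$ on every instance, then

$$\frac a{12}\le\mathrm E\big[W(I_t)\mathbf 1_{\mathcal G}\big]\le c\cdot\frac{11a}d,$$

so $c\ge d/132$. □

It remains to collect the bounds.

*Proof of Theorem 1.* For $n=t$, Theorem 7 with $a=1$ and $m=d+1$ gives

$$\mathrm{Det}(t,t,\gamma)\ge(d+r)r^{d-1}\qquad\text{whenever }t\ge d(d+1).$$

For item 1, take $d=\lceil r^2/\gamma\rceil$, so that $d(d+1)\le2/\gamma^2$, and use Theorem 5. For item 2, take the largest $d$ with $d(d+1)\le t$. Then $d+1>\sqrt t-1/2$, and Theorem 6 gives the upper bound.

The upper bounds in item 3 follow from Theorems 4, 5 and 6, Theorem 9 with $M=P$, and $\sigma_t\le\sigma_n$.

For the lower bounds, put $Q=t/(t-n+1)$, so that $P/2\le Q\le P$. In the deterministic case, let

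$$q=\Big\lfloor\tfrac16\min\{1/\gamma,\ Q,\ \sqrt t\}\Big\rfloor.$$

If $q=0$, Lemma 8 suffices. Otherwise put $d=2q$, $a=\lceil(t-n+1)/q\rceil$ and $m=qa$. Then $(d+1)a-m\ge qa>t-n$, and

$$md+a\le3q^2a\le3q(t-n+1)+3q^2\le t.$$

Theorem 7 gives $\mathrm{Det}(t,n,\gamma)\ge qr^{2q}\ge q(1-2q\gamma)\ge2q/3$.

In the randomized case, let $d=\lfloor\min\{1/\gamma,\ (\log Q-9)/2\}\rfloor$. If $d\ge40$, use Theorem 13. Otherwise $\min\{1/\gamma,\log2P\}$ is bounded by an absolute constant, and Lemma 8 suffices. □
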